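# LOW-RANK QUADRATIC QUANTILE ESTIMATION BEYOND THE ROOT-$n$ RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask what follows when a low-rank quadratic quantile model holds on an interval of quantile levels. The column space of the coefficient matrix must then be piecewise constant. Unless it contains the intercept direction, the spread of the response must vanish on an affine subspace. For Gaussian covariates, we construct an iteratively reweighted nuclear-norm estimator that needs no lower bound on the spread. For a $d\times d$ matrix of rank $r$, its mean squared conditional coverage error has the optimal order $rd/n$, uniformly over spread functions. When the spread vanishes on a subspace of codimension $k$, the interactions along that subspace are estimated at the minimax rate $(rd/n)^{2/k}$ for $k\le3$. The gain over the usual rate is logarithmic for $k=4$, and disappears for $k\ge5$. For $k=1$, the entire quantile function is estimated at the rate $rd/n+n^{-1/2}$. The unweighted nuclear-norm estimator can lose a factor $\sqrt n$ in coverage error, however it is tuned.

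*Key words and phrases:* Conditional coverage, heteroscedasticity, interaction effects, minimax rate, nuclear norm.

## 1. Introduction

Conditional quantiles describe how covariates affect both the location and the spread of a response (Koenker and Bassett (1978)). When $p$ covariates interact in pairs, a conditional quantile is a quadratic function whose coefficients fill a symmetric matrix of order $d=p+1$. Lu, Zhu and Lian (2023) proposed estimating this matrix using the check loss with nuclear-norm and $\ell_1$ penalties. For rank $r$ and sub-Gaussian matrix covariates, they obtained the error bound $\sqrt{rd/n}$. Their Remark 1 considers a model that holds on an interval of levels, and anticipates the same bound there. However, quantiles cannot cross, and a quadratic is nonnegative only if its matrix is positive semidefinite. We ask what this does to a family of low-rank matrices, and whether $\sqrt{rd/n}$ remains the right rate.

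This rate is the benchmark in low-rank regression, both for least squares (Negahban and Wainwright (2011)) and for Lipschitz losses (Alquier, Cottet and Lecué (2019)). Quadratic designs are not sub-Gaussian, and have been treated separately by Cai and Zhang (2015), Chen, Chi and Goldsmith (2015), and Huang and Li (2026), among others. These analyses measure the noise by an overall level, and do not exploit regions in which it is small.

Weighting by an estimated scale is a classical response to heteroscedasticity in quantile regression (Newey and Powell (1990); Koenker and Zhao (1994)). There the scale is bounded away from zero, and weighting improves a constant. Faster rates are known to arise from unbounded densities (Knight (1998)). The estimators of Baraud, Birgé and Sart (2017) handle very general nonregular density models, but come with no efficient algorithm. The closest work is that of Baby et al. (2023), who studied linear regression with Gaussian noise proportional to one linear form, together with the associated phase retrieval problem with multiplicative noise. Using an iterative weighted method, they obtained the rate $d/n+n^{-1/2}$, up to logarithmic factors. Their phase retrieval problem is a rank-one case of our model.

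We first show that a vanishing spread is the typical consequence of assuming low rank across levels. We then give an estimator whose error, measured relative to the local spread, is $\sqrt{rd/n}$ for every spread function. This yields optimal conditional coverage and a family of minimax rates that are faster than root-$n$. In the multiplicative rank-one model, it removes the logarithmic factors and allows an unknown noise law. To our knowledge, the uniform bound and the rates for higher ranks are new.

Refining an estimate on shrinking regions is an idea from margin-based learning (Balcan, Broder and Zhang (2007)), and Diakonikolas, Kane and Stewart (2018) localized in a way that preserves Gaussianity. Our analysis rests on two facts. First, weighting a Gaussian law by a negative power of a positive quadratic gives a mixture of Gaussian laws. Second, the weights need only depend on twelve linear combinations of the covariates, whatever the dimension and rank.

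Section 2 describes the model and the estimator. Section 3 gives the general upper and lower bounds, and Section 4 derives explicit rates. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Quadratic Quantile Regression on an Interval of Levels

### 2.1. Model setup

Let $(y_i,\mathbf x_i)$, for $i=1,\dots,n$, be independent copies of $(y,\mathbf x)$, where $\mathbf x$ has support $\mathbb R^p$. Write $F(\cdot|\mathbf x)$ for the conditional distribution function of $y$, and let $\mathbf Z=(1,\mathbf x^\top)^\top(1,\mathbf x^\top)$. We assume that the conditional quantiles are

$$q_\tau(\mathbf x)=\langle\mathbf B(\tau),\mathbf Z\rangle,\qquad \operatorname{rank}\mathbf B(\tau)\le r,\qquad \tau\in[\tau_L,\tau_U]\subset(0,1),\tag{2.1}$$

with $\mathbf B(\tau)$ symmetric.

**Proposition 1.** *Under (2.1), $\mathbf B(\tau)$ is nondecreasing in the positive semidefinite order. The interval $[\tau_L,\tau_U]$ splits into at most $2r+1$ subintervals, possibly single points, on each of which the column space of $\mathbf B(\tau)$ is constant. If this space does not contain $(1,0,\dots,0)^\top$, then all $q_\tau$ with $\tau$ in the subinterval vanish on a common affine subspace of codimension at most $r$.*

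The matrix argument is elementary, and related facts on ordered matrices of equal inertia appear in Behrndt et al. (2014). When $r<d$, almost every $r$-dimensional subspace misses the intercept direction. The difference between two quantiles is then arbitrarily small on sets of positive probability, so the usual assumption of a bounded conditional density cannot hold.

Such models occur naturally. Consider a random-coefficient model (Hildreth and Houck (1968)) with response $(1,\mathbf x^\top)\boldsymbol\beta$, where $\boldsymbol\beta\sim N(0,\boldsymbol\Sigma)$ is independent of $\mathbf x$ and $\boldsymbol\Sigma$ has rank $r$. The squared response satisfies (2.1), with $\mathbf B(\tau)$ proportional to $\boldsymbol\Sigma$. More generally, (2.1) contains the models $y=\langle\mathbf B_0,\mathbf Z\rangle+\langle\boldsymbol\Sigma,\mathbf Z\rangle\xi$, with independent noise $\xi$ and low-rank matrices $\mathbf B_0$ and $\boldsymbol\Sigma\succeq0$.

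Fix two interior levels $\tau_1<\tau_2$, and define the *spread*

$$\sigma=q_{\tau_2}-q_{\tau_1}=\langle\mathbf D,\mathbf Z\rangle,\qquad\mathbf D=\mathbf B(\tau_2)-\mathbf B(\tau_1).$$

A *quadratic* is a polynomial of degree at most two. Its interaction matrix $\mathbf H(q)$ is half its Hessian. Unless the context involves the sample, $E$ and $P$ refer to a new observation, with the data held fixed. For a positive function $v$ and a nonnegative quadratic $g$, let

$$\|q\|_v^2=E\frac{q(\mathbf x)^2}{v(\mathbf x)^2},\qquad \delta_\pi(g)=\inf\{t:P(g(\mathbf x)\le t)\ge\pi\}.$$

The conditional coverage error of $q$ at level $\tau$ is $\mathcal E(q)=E\{F(q(\mathbf x)|\mathbf x)-\tau\}^2$. Throughout, $\nu=rd/n$.

### 2.2. Reweighted estimation

Suppose that $\mathbf x\sim N(0,\mathbf I_p)$, and that a nonnegative quadratic $g$ is the current estimate of $\sigma$. Rotate the covariates to $(\mathbf a,\mathbf w)$, where $\mathbf a$ contains the coordinates along the leading $\min(12,p)$ eigenvectors of $\mathbf H(g)$. For $\pi\in(0,1)$, put

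$$\bar g=E(g|\mathbf a),\qquad v=\bar g+\delta_\pi(\bar g).\tag{2.2}$$

Let $\mathbf H_w(q)$ be the block of $\mathbf H(q)$ corresponding to $\mathbf w$. From a batch of $m$ new observations, compute

$$\widehat q_\tau\in\operatorname*{argmin}_q\ \frac1m\sum_{i=1}^m\frac{\rho_\tau(y_i-q(\mathbf x_i))}{v(\mathbf x_i)}+\lambda\|\mathbf H_w(q)\|_*,\tag{2.3}$$

where $\rho_\tau(u)=u(\tau-I\{u<0\})$ and the minimum is over all quadratics. The intercept, the main effects, and the interactions involving $\mathbf a$ are not penalized.

**Algorithm 1.** Iteratively reweighted low-rank quantile regression.

**Input:** The rank bound $r$, levels $\tau_1,\tau_2,\tau$, and constants $K_1,K_2$.

Let $\pi_j=K_24^j\nu$, and let $J$ be the largest integer with $\pi_J\le1/4$. Form disjoint batches of sizes $m_j=\lfloor2^{-j}n\rfloor$, for $j=1,\dots,J$. Set $g=1$.

**for** $j=J,J-1,\dots,1$:

1. Compute $v$ from (2.2), with $\pi=\pi_j$.
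2. Solve (2.3) on batch $j$ at the levels $\tau_1,\tau_2,\tau$, with $\lambda=K_1\|1\|_v\sqrt{2^jd/m_j}$.
3. Replace $g$ with the projection of $\widehat q_{\tau_2}-\widehat q_{\tau_1}$ onto the nonnegative quadratics in the norm $\|\cdot\|_v$, or with $1$ if this projection is zero.

**Output:** The last $\widehat q_\tau$, and $\widehat\sigma=g$.

The algorithm solves $O(\log n)$ convex programs of polynomial size. The quantiles and inner products that it needs involve Gaussian integrals in at most twelve dimensions.

## 3. Theoretical Properties

We use the following conditions.

C1. $\mathbf x\sim N(0,\mathbf I_p)$.

C2. Model (2.1) holds, and $\tau_1,\tau_2,\tau\in[\tau_L+h_0,\tau_U-h_0]$, for some $h_0>0$.

C3. $\mathbf D\ne0$, and there is a constant $L$ such that, for $\tau_L\le\tau'<\tau''\le\tau_U$,

$$L^{-1}(\tau''-\tau')\mathbf D\preceq\mathbf B(\tau'')-\mathbf B(\tau')\preceq L(\tau''-\tau')\mathbf D.$$

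Because rank is invariant under invertible affine maps of $\mathbf x$, C1 covers any known nondegenerate Gaussian law. Condition C3 says that the conditional density is of order $1/\sigma(\mathbf x)$ between the two outer quantiles. In a location-scale model, it holds if the density of $\xi$ is bounded above and below on the corresponding interval. We assume nothing about the moments of $y$, the size of $\mathbf B(\tau)$, or the nonzero eigenvalues of $\mathbf D$. Below, $c$ and $C$ are positive constants that depend only on $L$, $h_0$, the levels, $K_1$, and $K_2$.

Let $\boldsymbol\Pi$ be the orthogonal projection onto the null space of $\mathbf H(\sigma)$. This space consists of the directions along which the spread is constant.

**Theorem 1.** *Assume* C1–C3. *Let $K_1$ and then $K_2$ be sufficiently large constants, let $n\ge16K_2rd$, and put $\delta=\delta_\nu(\sigma)$. With probability at least $1-e^{-d}$,*

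$$\|\widehat q_\tau-q_\tau\|_{\sigma+\delta}^2+\|\widehat\sigma-\sigma\|_{\sigma+\delta}^2\le C\,\frac{rd}n.\tag{3.1}$$

*On the same event,*

$$\mathcal E(\widehat q_\tau)\le C\,\frac{rd}n,\qquad\|\boldsymbol\Pi\mathbf H(\widehat q_\tau-q_\tau)\boldsymbol\Pi\|_F\le\frac{C}{\|1\|_{\sigma+\delta}}\sqrt{\frac{rd}n}.\tag{3.2}$$

The constants do not depend on $\sigma$. The floor $\delta$ exceeds the spread on a set of probability at most $rd/n$, so outside this set (3.1) measures the error in units of the local spread. By (S.1) below, (3.1) implies the usual bound

$$\{E(\widehat q_\tau-q_\tau)^2\}^{1/2}\le C\,E\sigma\,\sqrt{rd/n}.\tag{3.3}$$

The left-hand side dominates the Frobenius error of all coefficients other than the intercept.

Both bounds in (3.2) are optimal for each individual spread function.

**Theorem 2.** *Let $p\ge16$, $4\le r\le p/2$, and $\nu\le1/4$, and let $L$ exceed a constant determined by the levels. Fix any nonzero $\mathbf D\succeq0$ of rank at most $r/2$. For either loss in (3.2) and any estimator, which may depend on $\mathbf D$, there is a model satisfying* C1–C3 *with this $\mathbf D$ under which the loss is at least $c$ times the bound in (3.2), with probability at least $c$.*

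The unweighted estimator does not achieve these bounds.

**Proposition 2.** *Let $p=2$, assume* C1, *and let $y=\xi x_1^2$, with $\xi$ uniform on $[1,2]$ and independent of $\mathbf x$. Let $\widehat{\mathbf B}$ minimize $n^{-1}\sum_i\rho_\tau(y_i-\langle\mathbf B,\mathbf Z_i\rangle)+\lambda_1\|\mathbf B\|_*$ over symmetric matrices, where $\lambda_1\ge0$ may depend on the data. Then $\mathcal E(\langle\widehat{\mathbf B},\mathbf Z\rangle)$ is not $o_P(n^{-1/2})$.*

This example satisfies C1–C3 with $r=1$, so Algorithm 1 has a coverage error of order $1/n$.

**Remark 1.** In Algorithm 1 and Theorem 1, $d$ may be replaced with any larger integer to raise the confidence level. The weights do not depend on $\tau$, and C3 gives $\|q_{\tau'}-q_{\tau''}\|_{\sigma+\delta}\le L|\tau'-\tau''|$. Thus, replacing $d$ with $d+\lceil\log n\rceil$ and solving the last stage on a grid of $n$ levels makes (3.1) uniform over $\tau\in[\tau_L+h_0,\tau_U-h_0]$.

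## 4. Application to Spreads that Vanish on a Subspace

We now consider the situation described in Proposition 1. In this section, constants may also depend on $k$.

C4. $\sigma(\mathbf x)=\|\mathbf A(\mathbf x-\mathbf x_0)\|^2$, where $\mathbf A\in\mathbb R^{k\times p}$ has $k$ singular values in $[1/L,L]$, and $\|\mathbf x_0\|\le L$.

Let $\widehat{\boldsymbol\Pi}$ project onto the eigenvectors of $\mathbf H(\widehat\sigma)$ with the $p-k$ smallest eigenvalues. Table 1 defines two rates.

Table 1. Rates as functions of $\nu=rd/n$ and the codimension $k$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|---|
| $\alpha_k(\nu)$ | $\nu^2$ | $\nu$ | $\nu^{2/3}$ | $\sqrt{\nu/\log(1/\nu)}$ | $\sqrt\nu$ |
| $\beta_k(\nu)$ | $\nu$ | $\sqrt{\nu/\log(1/\nu)}$ | $\sqrt\nu$ | $\sqrt\nu$ | $\sqrt\nu$ |

For $k=1$, we add a recalibration step, similar to that in locally weighted conformal prediction (Lei et al. (2018)). Take $n$ further observations, and keep those with $\widehat\sigma(\mathbf x_i)\ge\delta_{1/2}(\widehat\sigma)$. Let $\widehat t$ be the sample $\tau$-quantile of their values $\{y_i-\widehat q_\tau(\mathbf x_i)\}/\widehat\sigma(\mathbf x_i)$, and put $\widetilde q_\tau=\widehat q_\tau+\widehat t\,\widehat\sigma$.

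**Theorem 3.** *Assume* C1–C4, *and let $\nu\le c$.*

(i) *With probability at least $1-e^{-d}$,*

$$\|\boldsymbol\Pi\mathbf H(\widehat q_\tau-q_\tau)\boldsymbol\Pi\|_F\le C\alpha_k(\nu),\qquad\|\mathbf H(\widehat q_\tau-q_\tau)\boldsymbol\Pi\|_F+\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_F\le C\beta_k(\nu).$$

(ii) *Let $r\ge k$ and $p\ge2k+16$, with $L$ as in Theorem 2. Every estimator of $\boldsymbol\Pi$ has Frobenius error at least $c\beta_k(d/n)$ with probability at least $c$, under some model satisfying* C1–C4.

(iii) *If $k=1$ and $1\le z\le cn$, then with probability at least $1-e^{-d}-2e^{-z}$,*

$$\{E(\widetilde q_\tau-q_\tau)^2\}^{1/2}\le C\Big(\frac{rd}n+\sqrt{\frac zn}\Big).$$

By Theorem 2, the rate $\alpha_k(\nu)$ is minimax in $n$, $d$, and $r$ when $\max(4,2k)\le r\le p/2$ and $p\ge16$. By part (ii), the subspace rate is minimax for bounded $r$. Algorithm 1 does not use $k$.

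**Remark 2.** The thresholds have a simple explanation. Let $\mathbf u\in\mathbb R^k$ be the displacement from the zero set of $\sigma$, so that $\sigma\asymp\|\mathbf u\|^2$. The information about interactions along this set is of order $E\|\mathbf u\|^{-4}$, which is infinite exactly when $k\le4$. The information about its orientation is of order $E\|\mathbf u\|^{-2}$, which is infinite exactly when $k\le2$.

## 5. Conclusion

Assuming low rank on an interval of quantile levels typically forces the spread of the response to vanish on a subspace. Observations near this subspace are highly informative, and a short sequence of convex programs locates and uses them. The resulting bounds require no lower bound on the spread.

The results assume a known Gaussian covariate law and a known bound on the rank. We have not determined the sharp dependence on $r$ of the subspace rate. Entry-wise sparsity is also not covered, because the rotations in Algorithm 1 do not preserve it.

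## Supplementary Material

### S1. Three lemmas on Gaussian quadratics

Constants in this section are absolute. Under any Gaussian law, a quadratic satisfies $E|q|^l\le(l-1)^l(Eq^2)^{l/2}$, for $l\ge2$ (Janson (1997, Thm. 5.10)). Taking $l=4$ and applying Hölder's inequality gives, for any random variable $X$,

$$E(q^2X)\le9\,Eq^2\,(EX^2)^{1/2},\qquad(Eq^2)^{1/2}\le9E|q|.\tag{S.1}$$

After a rotation, a nonnegative quadratic has the form

$$g=g_0+\sum_j\mu_j(x_j-z_j)^2,\qquad g_0\ge0,\quad\mu_1\ge\mu_2\ge\dots\ge0.\tag{S.2}$$

In particular, the probability measure proportional to $e^{-tg}dP$ is Gaussian for every $t\ge0$.

**Lemma 1.** *Let $g\ne0$ be a nonnegative quadratic, and let $\pi\le1/3$. Then*

$$\delta_{2\pi}(g)\le25\,\delta_\pi(g),\qquad Eg\le9\pi^{-2}\delta_\pi(g),\qquad E\log_+\{\delta_\pi(g)/g\}\le8\pi.$$

*Proof.* For a log-concave probability measure $\mu$, a symmetric convex set $K$, and $s\ge1$, we have $\mu((sK)^c)\le\mu(K^c)^{(s+1)/2}$ (Lovász and Simonovits (1993); Guédon (1999)). The set $\{g\le t\}$ is convex and symmetric about $(z_j)$, and its dilation by $s$ about this point lies in $\{g\le s^2t\}$. Hence,

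$$P(g>s^2t)\le P(g>t)^{(s+1)/2}.$$

Take $t=\delta_\pi(g)$. The first claim follows from $s=5$ and $(1-\pi)^3\le1-2\pi$. The second follows by integrating the tail bound $e^{-\pi s/2}$. For $t<\delta_\pi(g)$, replacing $t$ with $t/s^2$ in the display and taking logarithms gives $P(g\le t/s^2)\le4\pi/s$. The last expectation is therefore at most $\int_0^\infty4\pi e^{-z/2}dz$. ∎

**Lemma 2.** *Let $g\ne0$ be a nonnegative quadratic, and let $v=g+\delta_\pi(g)$. For every quadratic $q$, integer $l\ge2$, and event $S$,*

$$E|q/v|^l\le(Cl)^l\pi^{1-l/2}\|q\|_v^l,\qquad E\{(q/v)^2I_S\}\le C\{P(S)/\pi\}^{1/2}\|q\|_v^2.$$

*Proof.* Put $\delta=\delta_\pi(g)$ and $M(t)=E(q^2e^{-tv})$. Then $\int_0^\infty tM(t)dt=\|q\|_v^2$. Because $M$ is nonincreasing, $t^2M(t)\le2\|q\|_v^2$. Because $v\ge\delta$,

$$v^{-l}\le el\int_0^{1/\delta}t^{l-1}e^{-tv}dt.$$

For $t\le1/\delta$, we have $Ee^{-tv}\ge e^{-2}\pi$. The moment inequality under the tilted Gaussian law thus gives $E(|q|^le^{-tv})\le l^l(e^2/\pi)^{l/2-1}M(t)^{l/2}$. Finally,

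$$\int_0^\infty t^{l-1}M(t)^{l/2}dt\le(2\|q\|_v^2)^{l/2-1}\|q\|_v^2.$$

This proves the first claim. The second follows from $l=4$ and the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *With $g$ and $\bar g$ as in (2.2), $\|q\|_{g+\delta}\le C\|q\|_{\bar g+\delta}$ for all quadratics $q$ and all $\delta>0$.*

*Proof.* Write $g+\delta=U(\mathbf a)+R(\mathbf w)$, where $R$ is the sum of the terms with $j>12$ in (S.2). Let $\bar R=ER$, so that $\bar g+\delta=U+\bar R$. We may assume $R\ne0$, and put $t_1=1/\mu_{12}$.

For $X\sim N(z,s^2)$, we have $Ee^{-tX^2}=(1+2ts^2)^{-1/2}\exp\{-tz^2/(1+2ts^2)\}$. Together with $\log(1+u)\ge u/(1+u)$, this gives

$$(Ee^{-2tR})^{1/2}\le\exp\{-t\bar R/(1+4t/t_1)\}\le e^{-(t\wedge t_1)\bar R/5}.$$

Let $M(t)=E(q^2e^{-tU})$. Applying (S.1) conditionally on $\mathbf a$,

$$E\{q^2e^{-t(U+R)}\}\le9M(t)e^{-(t\wedge t_1)\bar R/5}.$$

Under the law proportional to $e^{-t_1U}dP$, the $a_j$ are independent Gaussian variables with variances $(1+2t_1\mu_j)^{-1}$. Applying (S.1) under this law, and using $t_1\mu_j\ge1$ for $j\le12$, we obtain for $t\ge t_1$ that

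$$M(t)\le9M(t_1)\prod_{j\le12}\Big\{1+\frac{4(t-t_1)\mu_j}{1+2t_1\mu_j}\Big\}^{-1/4}\le9M(t_1)(t_1/t)^3.$$

Hence,

$$e^{-t_1\bar R/5}\int_{t_1}^\infty tM(t)dt\le9t_1^2M(t_1)e^{-t_1\bar R/5}\le18\int_0^{t_1}tM(t)e^{-t\bar R/5}dt.$$

It follows that

$$\|q\|_{g+\delta}^2=\int_0^\infty tE\{q^2e^{-t(U+R)}\}dt\le171\,E\frac{q^2}{(U+\bar R/5)^2}\le C\|q\|_{\bar g+\delta}^2.\qquad∎$$

### S2. One stage of the algorithm

**Lemma 4.** *Assume* C1–C3. *Let $v$ be a fixed function of the form (2.2) such that, for every quadratic $q$,*

$$E[(q/v)^2I\{\sigma>2592\,v\}]\le\|q\|_v^2/2.\tag{S.3}$$

*Let $b\ge d$, $\varepsilon=\sqrt{rb/m}$, and $\lambda=K_1\|1\|_v\sqrt{b/m}$, where $K_1$ exceeds an absolute constant. There is a constant $C_1\ge1$, depending only on $L$, $h_0$, and $K_1$, with the following property. If $\pi\ge C_1\varepsilon^2$, then with probability at least $1-e^{-b}$, every solution of (2.3) satisfies $\|\widehat q_\tau-q_\tau\|_v\le C_1\varepsilon$.*

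*Proof.* Put $\kappa=\|1\|_v$. For a quadratic $q$, write $\mathbf H=\mathbf H_w(q)$ and $q=q_1+(\mathbf w^\top\mathbf H\mathbf w-\operatorname{tr}\mathbf H)$. Here $q_1$ lies in the space $V$ of quadratics that are affine in $\mathbf w$, and $\dim V\le13d$. Because $v$ depends only on $\mathbf a$,

$$\|q\|_v^2=\|q_1\|_v^2+2\kappa^2\|\mathbf H\|_F^2.\tag{S.4}$$

Define the norm $N(q)=\|q\|_v+\kappa\|\mathbf H\|_*/\sqrt r$, and the loss increment

$$\ell_q=\{\rho_\tau(y-q_\tau-q)-\rho_\tau(y-q_\tau)\}/v.$$

*Curvature.* By the upper bound in C3, $F(q_\tau+z|\mathbf x)-\tau$ has the sign of $z$, and

$$|F(q_\tau+z|\mathbf x)-\tau|\ge\min\{|z|/(L\sigma),h_0\}.\tag{S.5}$$

Moreover, $E(\ell_q|\mathbf x)=v^{-1}\int_0^q\{F(q_\tau+z|\mathbf x)-\tau\}dz$. With $f=q/v$, it follows that

$$E\ell_q\ge c\,E[f^2I\{\sigma\le2592v,\ |f|\le1\}].$$

Now use (S.3), Lemma 2, and $P(|f|>1)\le\|q\|_v^2$. For some $c_0$ depending only on $L$ and $h_0$,

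$$E\ell_q\ge c_0\|q\|_v^2\quad\text{whenever}\quad\|q\|_v^2\le c_0\pi.\tag{S.6}$$

*Fluctuations.* Let $s_i$ be independent random signs, and let $T(q)=m^{-1}\sum_is_iq(\mathbf x_i)/v(\mathbf x_i)$. If $\|q\|_v=1$, then Lemma 2 and Bernstein's inequality give

$$|T(q)|\le C\{\sqrt{u/m}+u/(m\sqrt\pi)\}$$

with probability at least $1-2e^{-u}$. Define

$$T_1=\sup_{q\in V,\ \|q\|_v\le1}|T(q)|,\qquad T_2=\kappa^{-1}\sup_{\|\boldsymbol\theta\|=1}|T((\boldsymbol\theta^\top\mathbf w)^2-1)|.$$

Each supremum is at most twice the maximum over a net, of size at most $5^{13d}$ and $9^d$, respectively. Because $b\ge d$ and $\pi\ge b/m$, we obtain $T_1+T_2\le Cz\sqrt{b/m}$ with probability at least $1-e^{-zb}$, for all $z\ge1$. Thus $T_1+T_2$ has $L^b$ norm at most $C\sqrt{b/m}$.

By (S.4) and the duality of the nuclear and operator norms, $|T(q)|\le\sqrt r(T_1+T_2)N(q)$. The increment $\ell_q$ is a 1-Lipschitz function of $q/v$ that vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand (1991, Thm. 4.12)) therefore bound the $L^b$ norm of the supremum below by four times that of $\sup_{N(q)\le t}|T(q)|$. By Markov's inequality, for each fixed $t$, with probability at least $1-e^{-b}$,

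$$\sup_{N(q)\le t}\Big|\frac1m\sum_i\ell_q(y_i,\mathbf x_i)-E\ell_q\Big|\le C_2\varepsilon t,$$

where $C_2$ is absolute.

*Conclusion.* The matrix $\mathbf H^*=\mathbf H_w(q_\tau)$ has rank at most $r$. Decomposability of the nuclear norm (Negahban and Wainwright (2011)) gives

$$\|\mathbf H^*+\mathbf H\|_*-\|\mathbf H^*\|_*\ge\|\mathbf H\|_*-2\sqrt{2r}\|\mathbf H\|_F.$$

By (S.4), the penalty increment is thus at least $K_1\varepsilon\{N(q)-3\|q\|_v\}$. Let $K_1\ge2C_2$ and $t=5K_1\varepsilon/c_0$. For large $C_1$, we have $t\le C_1\varepsilon$ and $t^2\le c_0\pi$. On the sphere $N(q)=t$, the objective at $q_\tau+q$ exceeds that at $q_\tau$ by at least

$$c_0\|q\|_v^2-3K_1\varepsilon\|q\|_v+\frac{K_1\varepsilon t}2\ge\frac{K_1\varepsilon t}2-\frac{9K_1^2\varepsilon^2}{4c_0}>0.$$

By convexity, $N(\widehat q_\tau-q_\tau)<t$. ∎

### S3. Proof of Theorem 1

At stage $j$, we condition on the earlier batches and apply Lemma 4 with $b=2^jd$. Then $\varepsilon^2\le2\pi_j/K_2$, so its condition on $\pi$ holds for large $K_2$. The total failure probability over the stages and the three levels is at most $3\sum_{j\ge1}e^{-2^jd}\le e^{-d}$.

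Write $\delta_j=\delta_{\pi_j}(\sigma)$. We prove by downward induction that the output of stage $j$ satisfies

$$\|\widehat q_\tau-q_\tau\|_{\sigma+\delta_j}^2+\|g-\sigma\|_{\sigma+\delta_j}^2\le C_3\pi_j/K_2,\tag{S.7}$$

where $C_3$ depends on neither $j$ nor $K_2$. It suffices to show that the weight used at stage $j$ satisfies (S.3) and

$$\|q\|_{\sigma+\delta_j}\le C\|q\|_v\quad\text{for all quadratics }q,\tag{S.8}$$

with an absolute constant $C$. Indeed, Lemma 4 then bounds the three errors in $\|\cdot\|_v$. The projection in Step 3 does not increase the distance to $\sigma$, because $\sigma$ belongs to the closed convex cone onto which we project. For large $K_2$ the projection is nonzero, because $\|\sigma\|_{\sigma+\delta_j}^2\ge P(\sigma\ge\delta_j)/4\ge3/16$.

*The first stage.* Here $v$ is constant. Its value does not affect the output, so we may take $v=E\sigma$. Markov's inequality and (S.1) give (S.3). Because $\pi_J>1/16$, Lemma 1 gives $E\sigma\le C\delta_J$, which implies (S.8).

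*Later stages.* Let $j<J$, and write $\pi=\pi_j$ and $\delta=\delta_j$. Let $g$ be the output of stage $j+1$, and put $\bar\delta=\delta_\pi(\bar g)$. Fix a small absolute constant $\eta\le1/2500$. Lemma 1 gives $\delta_{j+1}\le625\delta$. For large $K_2$, the induction hypothesis therefore implies $\|g-\sigma\|_{\sigma+\delta}^2\le\eta^3\pi$. Thus the set $S=\{|g-\sigma|>\eta(\sigma+\delta)\}$ has $P(S)\le\eta\pi$, and outside $S$,

$$g\le2\sigma+\delta,\qquad\sigma\le2g+2\eta\delta.\tag{S.9}$$

We first compare the two floors. Markov's inequality conditional on $\mathbf a$ gives $P(g\le2\bar\delta)\ge\pi/2$. By (S.9), $P(\sigma\le4\bar\delta+2\eta\delta)\ge\pi/4$. Lemma 1 yields $\delta\le625(4\bar\delta+2\eta\delta)$, and hence $\delta\le5000\bar\delta$.

Conversely, $P(\sigma\le25\delta)\ge2\pi$, so (S.9) gives $\delta_\pi(g)\le51\delta$. With $\bar R$ as in Lemma 3, we have $0\le\bar g-\bar R\le g$. Therefore $\bar\delta\le\bar R+51\delta\le\bar g+51\delta$, and

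$$v\le51(\bar g+\delta).\tag{S.10}$$

Outside $S\cup\{g>1296\bar g\}$, (S.9) gives $\sigma\le2592\bar g+4\bar\delta\le2592v$. By Lemma 2, the set $S$ carries at most one quarter of $E(q/v)^2$ when $\eta$ is small. The same holds for $\{g>1296\bar g\}$, by Markov's inequality and (S.1), both conditional on $\mathbf a$. This proves (S.3).

Next, apply Lemma 2 to $\sigma$, followed by (S.9), Lemma 3, and (S.10):

$$\|q\|_{\sigma+\delta}^2\le2E\frac{q^2I_{S^c}}{(\sigma+\delta)^2}\le8\|q\|_{g+\delta}^2\le C\|q\|_{\bar g+\delta}^2\le C\|q\|_v^2.$$

This proves (S.8), and completes the induction.

*The stated bounds.* Now let $\delta=\delta_\nu(\sigma)$. Because $\pi_1=4K_2\nu$, repeated use of Lemma 1 gives $\delta_1\le C\delta$. Thus (S.7) implies (3.1). The lower bound in C3 gives

$$|F(q_\tau+z|\mathbf x)-\tau|\le L|z|/(h_0\sigma).\tag{S.11}$$

Hence $\mathcal E(\widehat q_\tau)\le P(\sigma<\delta)+C\|\widehat q_\tau-q_\tau\|_{\sigma+\delta}^2\le C\nu$. Finally, $\sigma$ is independent of $\boldsymbol\Pi\mathbf x$. The argument for (S.4) therefore gives

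$$\|q\|_{\sigma+\delta}^2\ge2\|1\|_{\sigma+\delta}^2\|\boldsymbol\Pi\mathbf H(q)\boldsymbol\Pi\|_F^2,$$

which completes the proof of (3.2). ∎

### S4. Proof of Theorem 2

We use two standard results (Tsybakov (2009, Lemma 2.9 and Thm. 2.5)).

- For $N\ge8$, the cube $\{\pm1\}^N$ contains $M+1$ points at pairwise Hamming distance at least $N/8$, with $M\ge2^{N/8}$.
- Suppose that $M+1\ge3$ parameters are $2s$-separated in a semimetric, and that the Kullback–Leibler divergences of their data laws from the first are at most $(\log M)/16$. Then every estimator has error at least $s$ with probability at least $c$, under one of them.

Gaussian noise would give infinite divergences for some spreads. We instead let $\xi$ be a centered Cauchy variable, scaled so that its quantiles at $\tau_1$ and $\tau_2$ differ by one. The divergence between Cauchy laws with locations $z,z'$ and scales $s,s'$ is (Chyzak and Nielsen (2019))

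$$\log\frac{(s+s')^2+(z-z')^2}{4ss'}.\tag{S.12}$$

For any $\delta'>0$, considering $\sigma\ge\delta'$ and $\sigma<\delta'$ separately shows that

$$\log(1+q^2/\sigma^2)\le4q^2/(\sigma+\delta')^2+2\log_+(\delta'/\sigma).$$

Take $\delta'=\delta_{\eta\nu}(\sigma)$ and $\delta=\delta_\nu(\sigma)$. By Lemma 1, for every $\eta\in(0,1)$,

$$E\log(1+q^2/\sigma^2)\le C_\eta\|q\|_{\sigma+\delta}^2+16\eta\nu.\tag{S.13}$$

Choose disjoint groups $\mathbf w'$ and $\mathbf w''$ of $\lfloor r/4\rfloor$ and $\lfloor p/2\rfloor$ orthonormal coordinates in the range of $\boldsymbol\Pi$. Let $N\asymp rd$ be the product of these numbers. For sign matrices $\mathbf W$ in the packing above, consider

$$y=tN^{-1/2}\mathbf w'^\top\mathbf W\mathbf w''+\sigma(\mathbf x)\xi,\qquad t=c_1\sqrt\nu/\|1\|_{\sigma+\delta}.$$

These models satisfy C1–C3 with spread $\sigma$. By (S.12) and (S.13), their divergences for $n$ observations are at most $(CC_\eta c_1^2+16\eta)rd$. This is less than $(\log M)/16$ if $\eta$ and then $c_1$ are small. The interaction matrices are $ct$-separated on the range of $\boldsymbol\Pi$, which proves the claim for the second loss.

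For the first loss, these models satisfy $\mathcal E(q)\ge c\varrho(q,q_\tau)^2$, where $\varrho$ is the metric defined by

$$\varrho(q,q')^2=E\min\{1,(q-q')^2/\sigma^2\}.$$

By the Paley–Zygmund inequality and the independence of $\sigma$ and $(\mathbf w',\mathbf w'')$, any two of the quantile functions have $\varrho^2\ge cE\min(1,t^2/\sigma^2)$. Because $\|1\|_{\sigma+\delta}^2\ge\nu/(4\delta^2)$, we have $t\le\delta$ for $c_1\le1/2$. Hence $\varrho^2\ge ct^2\|1\|_{\sigma+\delta}^2\ge c\nu$. ∎

### S5. Proof of Theorem 3

Let $\mathbf u\in\mathbb R^k$ be the coordinates of $\mathbf x-\mathbf x_0$ in the row space of $\mathbf A$, and let $\mathbf w$ be the coordinates of $\boldsymbol\Pi\mathbf x$. Then $\sigma\asymp\|\mathbf u\|^2$, and the density of $\mathbf u$ is bounded above and below on the unit ball. Thus $\delta=\delta_\nu(\sigma)\asymp\nu^{2/k}$. For $i=0,1$,

$$E\frac{\|\mathbf u\|^{2i}}{(\sigma+\delta)^2}\asymp I_i:=\int_0^1\frac{s^{k-1+2i}}{(s^2+\delta)^2}ds,\qquad I_0\asymp\frac{\nu}{\alpha_k(\nu)^2},\qquad I_1\asymp\frac{\nu}{\beta_k(\nu)^2}.$$

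(i) Write a quadratic as

$$q=q_0(\mathbf u)+2\mathbf w^\top(\mathbf G\mathbf u+\mathbf h)+(\mathbf w^\top\mathbf G'\mathbf w-\operatorname{tr}\mathbf G').$$

The three terms are orthogonal in $\|\cdot\|_{\sigma+\delta}$. Restricting to $\|\mathbf u\|\le1$ and using the symmetry of the ball gives

$$\|q\|_{\sigma+\delta}^2\ge\|q_0\|_{\sigma+\delta}^2+cI_1\|\mathbf G\|_F^2+cI_0(\|\mathbf h\|^2+\|\mathbf G'\|_F^2).\tag{S.14}$$

With (3.1), this proves both bounds on the interaction matrix, for $\widehat q_\tau-q_\tau$ and for $\widehat\sigma-\sigma$.

As in (3.3), $\|\mathbf H(\widehat\sigma-\sigma)\|_F\le C\sqrt\nu$. Hence the $k$th largest eigenvalue of $\mathbf H(\widehat\sigma)$ is at least $1/(2L^2)$. Because $\mathbf H(\sigma)\boldsymbol\Pi=0$,

$$\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_F=\sqrt2\,\|(\mathbf I-\widehat{\boldsymbol\Pi})\boldsymbol\Pi\|_F\le C\|\mathbf H(\widehat\sigma-\sigma)\boldsymbol\Pi\|_F\le C\beta_k(\nu).$$

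(ii) In this part, put $\nu=d/n$. Let $\sigma_0=x_1^2+\dots+x_k^2$, and let $\mathbf w$ contain the other coordinates. Let $\boldsymbol\theta$ range over the packing of $\{\pm1\}^{p-k}$, scaled to unit length. For $\phi=c_1\beta_k(\nu)$, define

$$\sigma_{\boldsymbol\theta}=(x_1\cos\phi+\boldsymbol\theta^\top\mathbf w\sin\phi)^2+x_2^2+\dots+x_k^2.$$

With $\xi$ as in Section S4, the models $y=\sigma_{\boldsymbol\theta}\xi$ and $y=\sigma_0\xi$ satisfy C1–C4, and their projections are $c\phi$-separated.

Put $q=\sigma_{\boldsymbol\theta}-\sigma_0$. By (S.12), the divergence per observation is at most

$$E\log(1+q^2/\sigma_0^2)+E\log(1+q^2/\sigma_{\boldsymbol\theta}^2).$$

The two terms are equal, because a reflection exchanges $\sigma_0$ and $\sigma_{\boldsymbol\theta}$. Expanding $q$ and using $\beta_k^2\le C\alpha_k$ gives

$$\|q\|_{\sigma_0+\delta}^2\le C(\phi^2I_1+\phi^4I_0)\le Cc_1^2\nu.$$

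By (S.13), the divergence for $n$ observations is an arbitrarily small multiple of $d$ when $\eta$ and then $c_1$ are small. Because $\log M\ge cd$, the testing bound of Section S4 applies.

(iii) Work on the event (3.1), and let $q$ be either $\widehat q_\tau-q_\tau$ or $\widehat\sigma-\sigma$. Write $q_0(u)=\gamma_0+\gamma_1u+\gamma_2u^2$. Integrating over $|u|\le\sqrt\delta$ and rescaling gives

$$\delta^{-3/2}(\gamma_0^2+\gamma_1^2\delta)\le C\|q_0\|_{\sigma+\delta}^2\le C\nu.$$

Because $\delta\asymp\nu^2$, we have $|\gamma_0|+|\gamma_1|\le C\nu$. By (S.14), $q$ is therefore within $C\nu$ in $L^2$ of a multiple of $\sigma$. By the argument for (3.3), the multiplier is $O(\sqrt\nu)$.

Consequently, there is a $t_0$ for which $\zeta=\widehat q_\tau+t_0\widehat\sigma-q_\tau$ has $L^2$ norm at most $C\nu$. Let $A=\{\widehat\sigma\ge\delta_{1/2}(\widehat\sigma)\}$. Then $P(A)\ge1/2$, and $\widehat\sigma\ge c$ on $A$ for small $\nu$. By Chebyshev's inequality, $\widehat\sigma/3\le\sigma\le3\widehat\sigma$ on $A$, apart from a set of probability at most $C\nu^2$. Define

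$$\Psi(s)=E[I_A\{F(q_\tau+\zeta+s\widehat\sigma|\mathbf x)-\tau\}].$$

Let $C'\nu\le s\le1$, with $C'$ large. On $A$, outside the exceptional set, the integrand is at least $-C|\zeta|$ by (S.11). By (S.5), it is at least $cs$ wherever $|\zeta|\le s\widehat\sigma/2$. The part of $A$ on which this last condition fails has probability at most $1/8$. Hence $\Psi(s)\ge cs-C\nu\ge cs/2$. Similarly, $\Psi(-s)\le-cs/2$.

By Hoeffding's inequality, the sample versions of $\Psi(s)$ and $\Psi(-s)$ have the same strict signs with probability at least $1-2e^{-cns^2}$. In that case, $|\widehat t-t_0|\le s$. Take $s=C'(\nu+\sqrt{z/n})$, and note that $\widetilde q_\tau-q_\tau=\zeta+(\widehat t-t_0)\widehat\sigma$. ∎

### S6. Proofs of the propositions

*Proof of Proposition 1.* For $\tau'<\tau''$, the quadratic $q_{\tau''}-q_{\tau'}$ is nonnegative on $\mathbb R^p$. By homogeneity and continuity, $\mathbf M=\mathbf B(\tau'')-\mathbf B(\tau')\succeq0$. Thus the number of positive eigenvalues is nondecreasing in $\tau$, and the number of negative eigenvalues is nonincreasing. Their difference lies in $[-r,r]$. The pair therefore takes at most $2r+1$ values, each on a subinterval.

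Let $\tau'<\tau''$ lie in one subinterval, and suppose that $\mathbf B(\tau')\mathbf z=0$. If $\mathbf z^\top\mathbf M\mathbf z>0$, then $\mathbf B(\tau'')$ is positive definite on the span of $\mathbf z$ and the positive eigenspace of $\mathbf B(\tau')$. This would increase the number of positive eigenvalues. Hence $\mathbf M\mathbf z=0$, and $\mathbf B(\tau'')\mathbf z=0$. The ranks agree, so the null spaces agree, and so do the column spaces.

If the column space misses $(1,0,\dots,0)^\top$, then some null vector has first entry one. The set of $\mathbf x$ for which $(1,\mathbf x^\top)^\top$ is a null vector is the required affine subspace. ∎

*Proof of Proposition 2.* Write $\widehat q=\langle\widehat{\mathbf B},\mathbf Z\rangle$, and suppose that the claim fails. Then $\mathcal E(\widehat q)=o_P(h_n)$ for some deterministic $h_n=o(n^{-1/2})$. Write

$$\Delta=\widehat q-q_\tau=\gamma x_1^2+x_1f_1(x_2)+f_2(x_2).$$

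We have $\mathcal E(\widehat q)\ge cE\min(1,\Delta^2/x_1^4)$. Substituting $x_1=h_ns$ shows that

$$\int_{[-1,1]^2}\min\{1,h_n^{-4}\Delta(h_ns,x_2)^2\}\,ds\,dx_2=o_P(1).$$

For polynomials of bounded degree, convergence in measure implies convergence of the coefficients. Hence $\gamma=o_P(1)$, and the coefficients of $f_1$ and $f_2$ are $o_P(h_n)$ and $o_P(h_n^2)$, respectively.

Let $\partial=x_2\partial_1-x_1\partial_2$ and $\psi_q=(I\{y\le q\}-\tau)\partial q$. Rotations of $\mathbf x$ preserve the nuclear norm. Almost surely, no quadratic interpolates more than six observations. Optimality along rotations therefore gives

$$n^{-1}\sum_i\psi_{\widehat q}(y_i,\mathbf x_i)=O_P(n^{-1}\log n).$$

For $q$ in a bounded set, the functions $\psi_q$ form a VC-type class with a square-integrable envelope, and $q\mapsto\psi_q$ is continuous in $L^2$. By asymptotic equicontinuity,

$$n^{-1}\sum_i\psi_{q_\tau}(y_i,\mathbf x_i)+E\psi_{\widehat q}=o_P(n^{-1/2}).\tag{S.15}$$

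Now $F(q_\tau+\gamma x_1^2|\mathbf x)$ does not depend on $\mathbf x$, and $E\,\partial\widehat q=0$ by rotation invariance. Hence

$$|E\psi_{\widehat q}|\le E\Big[\min\Big\{1,\frac{|f_1|+|f_2|^{1/2}}{|x_1|}\Big\}\,|\partial\widehat q|\Big].$$

Here $\partial\widehat q$ equals $2(1+\tau+\gamma)x_1x_2$ plus a quadratic with coefficients $o_P(h_n)$. Thus $E\psi_{\widehat q}=o_P(h_n)$. However, $\sqrt n$ times the first term in (S.15) has a nondegenerate normal limit, which is a contradiction. ∎
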